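\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\ee{\mathrm{e}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Stability in stochastic hypergraph matching:\\ how much does the reneging law matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate at which waiting items abandon a matching system is easy to measure, but the dependence between abandonments is not. Nguyen and Bu\v{s}i\'c observed that on hypergraphs this dependence affects stability. We ask how large the effect can be.

We consider continuous-time models with single Poisson arrivals, non-negative integer weights, and at most $d$ reneging items per matching. Items renege individually or in random shocks.

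Suppose that distinct classes renege independently and that a matching uses at most one item of each reneging class. We show that the largest factor by which the stability region can shrink, at fixed reneging rates, lies between $\kappa^{d-1}$ and $256d^2\kappa^d$, where $\kappa=\max_{\rho>0}(1+1/\rho)(1-\ee^{-\rho})=1.2984\ldots$ The bounds do not depend on the rates or on the size of the hypergraph.

If either assumption is dropped, the factor lies between $(d-1)!$ and $22^dd!$. An explicit polytope built from the rates alone approximates the region to this accuracy.
\end{abstract}

\section{Introduction}

In stochastic matching on a hypergraph, items of finitely many classes arrive at random and leave in groups prescribed by the hyperedges. Nguyen and Bu\v{s}i\'c \cite{NB3} allow some classes to renege, without requiring items to do so independently. They compare two laws with the same rate: independent reneging, and all-or-nothing reneging, in which a whole queue leaves at once. They find that stability is sensitive to this choice, even for one hyperedge of size three. This article measures that sensitivity.

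\subsection{Motivation}

Abandonments often have a common cause: a fault spoils every unit in a store, or a delay makes many passengers cancel together. A designer who knows only the reneging rates will usually assume independence. How much load must be given up for the system to remain stabilisable if that assumption is wrong?

It is not clear that any fixed margin suffices. A policy may exploit the joint history of many queues evolving on very different time scales, so the loss could grow with the size of the system. We show that it is controlled by the size of a single matching.

\subsection{Literature review}

Without reneging, stability on hypergraphs depends only on the arrival rates \cite{NB1,Mathieu}. With independent reneging, Jonckheere et al.\ \cite{JMRS} treat graphs and Zubeldia et al.\ \cite{ZJM} treat two small hypergraphs. Bhambay et al.\ \cite{BVW} describe the capacity region of general quantum switches through a Markov decision process; our Lemma \ref{lem:region} is a statement of the same kind. For rewards on graphs with independent patience times, linear programmes give constant-factor approximations \cite{Collina,ANNS}. The polytope of Section \ref{sec:general} is in that tradition.

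Reneging in binomial shocks has been studied for single queues \cite{AEK}, and our question is a dynamic analogue of the price of correlations \cite{ADSY}. The closest work is \cite[Section 3]{NB3}, whose comparison is qualitative. We know of no earlier bound between the stability regions of two reneging laws with equal rates. We do not use the stability criterion of \cite{NB3}.

\subsection{Contributions and organisation}

We work in the continuous-time Poisson setting used for the examples of \cite{NB3}, with non-negative integer weights. The discrete-time model of that paper, with batches and real weights, is not covered. Let $d$ bound the number of reneging items in a matching, and put
\[
\kappa=\max_{\rho>0}\frac{1-\ee^{-\rho}}{\rho/(1+\rho)}=1.2984\ldots
\]
The maximum is attained at the positive root $\rho_*=1.793\ldots$ of $\ee^\rho=1+\rho+\rho^2$.

Our main result, Theorem \ref{thm:main}, concerns models in which distinct classes renege independently and reneging classes have weights $0$ or $1$. It places the worst-case factor between $\kappa^{d-1}$ and $256d^2\kappa^d$. The lower bound comes from the two laws of \cite{NB3}, which are therefore extremal up to a factor $O(d^2)$.

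The upper bound is the difficult part. A long queue survives much longer under independent reneging than under all-or-nothing reneging, and a policy may concentrate its matchings on such histories. We first replace the policy by a stream of proposals that depends only on the present state. It then suffices to couple the queues well at a single time, which is a flow problem.

\begin{itemize}
\item Section \ref{sec:prelim} defines the model and reduces stability to matching rates.
\item Section \ref{sec:case} proves the lower bounds. It also shows that the stability regions of the $Y$-topology determine the reneging law of a class.
\item Section \ref{sec:coupling} couples a reneging queue with a buffer of size one.
\item Section \ref{sec:transfer} transfers policies between laws and proves the main result.
\item Section \ref{sec:general} shows that the growth becomes factorial once larger weights, or shocks common to several classes, are allowed.
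\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Matching models}

The finite set of classes is $V=V^n\sqcup V^r$, where $V^n$ contains the non-reneging classes and $V^r$ the reneging ones. The hypergraph $G$ has a finite set $E$ of hyperedges $e\in\N^V\setminus\{0\}$, and a type-$e$ matching removes $e_v$ items of class $v$. We write $e^r$ for the restriction of $e$ to $V^r$, $G^n$ for the matrix $(e_u)_{u\in V^n,e\in E}$, $|\cdot|$ for the $\ell^1$-norm, and $1_v$ for a unit vector. The \emph{reneging rank} is $\max_e|e^r|$. Items arrive by independent Poisson processes of rates $\mu_v>0$.

\begin{definition}
A \emph{reneging law} $R$ consists of rates $\beta_v\ge0$ and a measure $\Pi$ on $[0,1]^{V^r}\setminus\{0\}$. Each class-$v$ item reneges on its own at rate $\beta_v$. In addition, shocks $r$ form a Poisson process of intensity $\dd t\,\Pi(\dd r)$, and at a shock each class-$v$ item reneges independently with probability $r_v$. The \emph{reneging rates}
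\[
\alpha_v=\beta_v+\int r_v\,\Pi(\dd r)
\]
are assumed positive and finite. The law is \emph{class-wise} if $\Pi$ is carried by the coordinate axes, so that distinct classes renege independently.
\end{definition}

Independent reneging is the case $\Pi=0$. All-or-nothing reneging is the case $\beta=0$, $\Pi=\sum_v\alpha_v\delta_{1_v}$. Both are class-wise. For $v\in V^r$, put
\[
\rho_v=\mu_v/\alpha_v,\qquad \pi_v=\rho_v/(1+\rho_v).
\]

We let matched items remain subject to reneging, and call an item \emph{alive} until it reneges, whether or not it has been matched. The vector $N(t)\in\N^{V^r}$ of alive items is an irreducible Markov chain that does not depend on the policy. Its stationary law $p$ has means $\rho_v$, and is a product measure when $R$ is class-wise. Below, $N$ without a time argument has law $p$.

Let $\Phi(s)$ be the rate at which a set of alive items with composition $s\in\N^{V^r}\setminus\{0\}$ first loses a member. Then
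\begin{equation}\label{eq:phi}
\max_{v:\,s_v>0}\alpha_v\le\Phi(s)\le\sum_vs_v\alpha_v .
\end{equation}
Counting alive sets by their last arrival shows that the moments $B(s)=\E\prod_v\binom{N_v}{s_v}$ satisfy
\begin{equation}\label{eq:moments}
B(0)=1,\qquad B(s)=\frac1{\Phi(s)}\sum_{v:\,s_v>0}\mu_vB(s-1_v).
\end{equation}

\subsection{Matching policies and sensitivity}

A policy may use the history $\mathcal H_t$ of arrivals, shocks and reneging, together with independent randomness. Let $Z(t)$ count the alive unmatched items of all classes. As in \cite{NB3}, a policy is stabilising if, for some finite set $C$ and all $T$,
\[
\E\bigl[\inf\{t\ge0: Z(T+t)\in C\}\mid\mathcal H_T\bigr]<\infty .
\]
Fix $G$ and the arrival rates of the reneging classes. The \emph{stability region} $S(R)$ is the interior of the set of vectors $\mu^n=(\mu_u)_{u\in V^n}$ for which a stabilising policy exists.

\begin{definition}
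Let $\sigma_d^*$ be the infimum of the numbers $\sigma$ such that $S(R)\subset\sigma S(R')$ for all hypergraphs of reneging rank at most $d$, all arrival rates, and all laws $R,R'$ with the same reneging rates. Define $\sigma_d$ in the same way, restricting to class-wise laws and to hypergraphs with $e^r\in\{0,1\}^{V^r}$ for all $e$.
\end{definition}

\subsection{Matching rates}

A \emph{schedule} is a policy for the system that starts with no reneging items and an unlimited stock of non-reneging items. Let $M(t)\in\N^E$ count the matchings made by time $t$. Let $K_L(R)$ be the set of finite vectors $\E M(L)/L$ obtained by schedules, and let $K(R)$ be the closure of $\bigcup_{L>0}K_L(R)$.

By randomisation, $K_L$ is convex and closed downwards in $\R_{\ge0}^E$. Repeating a schedule gives $(\lfloor L'/L\rfloor L/L')K_L\subset K_{L'}$. Hence any finitely many points of $K$ can be approximated within a single $K_L$, and $K$ is also convex and closed downwards. Coordinates with $e^r=0$ are unconstrained, and can be realised with bounded counts. We ignore them when comparing sets $K$.

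\begin{lemma}\label{lem:region}
$S(R)$ is the interior of $G^nK(R)$.
\end{lemma}

\begin{proof}
Take a stabilising policy and cut time into periods of length $L$. Among the matchings with $e^r\ne0$ in the period starting at $kL$, at most $|N(kL)|$ use a reneging item from an earlier period. The counts of the others have conditional mean in $LK_L$, and are dominated by the number of arrivals in the period. By the ergodic theorem and the strong law for martingales, every limit point of $M(t)/t$ is almost surely within $\sum_v\rho_v/L$ of $K$. Since $L$ is arbitrary, it lies in $K$. The process $Z$ visits $C$ at arbitrarily large times, along which $M(t)/t$ is bounded and $G^nM(t)/t\to\mu^n$. Thus $\mu^n\in G^nK$.

Conversely, let $\mu^n$ be interior to $G^nK$. There are $L,\eta>0$ and finitely many schedules on $[0,L]$ whose mixtures consume non-reneging items at every rate $\mu^n+w$ with $|w|\le\eta$. Idle while $|Z|\le s_0$. From a state $z$ with $s=|z|>s_0$ and non-reneging part $z^n$, perform the following cycle. Idle for time $s/(4|\mu^n|)$. Then run $\lceil s/(\eta L)\rceil$ independent periods of the mixture with $w=\eta z^n/s$, each using only its own reneging arrivals. Skip any matching whose non-reneging items are missing.

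Without skipping, the mean non-reneging stock at the ends of periods would move linearly from $z^n+s\mu^n/(4|\mu^n|)$ to $s\mu^n/(4|\mu^n|)+O(1)$. Every coordinate of this path is of order $s$. By Doob's inequality the largest deviation from it is $O(\sqrt s)$ in $L^2$, and so is the largest consumption within one period. A skip therefore has probability $o(1)$, uniformly in $z$, and the final stock is in any case $O(s)$ in $L^2$. The expected number of reneging items left at the end is $O(1)$.

For large $s_0$, the cycle thus ends with $\E|Z|\le s/2$. It lasts a time $O(s)$. Summing a geometric series shows that $\{|z|\le s_0\}$ is reached in finite expected time from any point of any cycle.
\end{proof}

\section{A case study: one hyperedge}\label{sec:case}

A rare and very impatient class samples the other queues without disturbing them.

\begin{lemma}\label{lem:probe}
Fix some reneging classes, their law, and a composition $f$ on them. Add a non-reneging class $u$, and a class $w$ that arrives at rate $\varepsilon$ and reneges independently at rate $1/\varepsilon$. For the single hyperedge $1_u+1_w+f$, the stability region is $(0,\lambda_\varepsilon)$, where
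\[
\lambda_\varepsilon/\varepsilon\longrightarrow\P(N\ge f)\qquad(\varepsilon\to0).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:region}, $\lambda_\varepsilon$ is the supremum of the matching rates of schedules. A class-$w$ item can be matched only if $N\ge f$ when it arrives, or if an item of an original class arrives during its life. This has probability at most $\P(N\ge f)+O(\varepsilon)$.

Conversely, match at class-$w$ arrivals whenever possible. The expected number of alive matched items of the original classes is then at most $\varepsilon\sum_vf_v/\alpha_v$. In the long run, a class-$w$ arrival is therefore matched with probability at least $\P(N\ge f)-O(\varepsilon)$.
\end{proof}

\subsection{The $Y$-topology determines the law}

For $f=1_v$ we obtain the $Y$-topology of \cite{ZJM,NB3}. Its sensitivity is as strong as possible.

\begin{proposition}\label{prop:rigid}
Suppose two reneging laws for class $v$ give the same stability region on the $Y$-topology for all $\mu_v,\mu_w,\alpha_w$, where $w$ reneges independently. Then the two laws are equal.
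\end{proposition}

\begin{proof}
By Lemma \ref{lem:probe}, the laws give the same function $\mu_v\mapsto\P(N_v=0)$. For $\mu_v<\alpha_v$, inclusion--exclusion and \eqref{eq:moments} give the absolutely convergent series
\[
\P(N_v=0)=\sum_{k\ge0}\frac{(-\mu_v)^k}{\Phi(1)\cdots\Phi(k)},
\]
familiar from exponential functionals of subordinators \cite{BY}. It determines every $\Phi(k)$. With $\Phi(0)=0$ and $\Lambda=\beta_v\delta_0+r\,\Pi(\dd r)$, we have $\Phi(k+1)-\Phi(k)=\int(1-r)^k\Lambda(\dd r)$. A finite measure on $[0,1]$ is determined by its moments.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
We have $\sigma_d\ge\kappa^{d-1}$ and $\sigma_d^*\ge(d-1)!$. The second bound holds already for weights in $\{0,1\}$, and also already for class-wise laws.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:probe} with $|f|=d-1$, $\alpha_v=1$ and $\mu_v=\rho$. Under independent reneging, $N_v$ is Poisson with mean $\rho$. Under all-or-nothing reneging, $\P(N_v\ge k)=(\rho/(1+\rho))^k$.

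Let $f$ consist of $d-1$ distinct classes and take $\rho=\rho_*$. The ratio of the two values of $\P(N\ge f)$ is $\kappa^{d-1}$.

For the same $f$, let one shock of rate $1$ empty all $d-1$ classes together. The time $A$ since the last shock is exponential, so as $\rho\to0$,
\[
\P(N\ge f)=\E(1-\ee^{-\rho A})^{d-1}\sim(d-1)!\,\rho^{d-1}.
\]
Under independent reneging, this probability is asymptotic to $\rho^{d-1}$.

Finally, let $f=(d-1)1_v$ and $\rho\to0$. Then $\P(N\ge f)$ is asymptotic to $\rho^{d-1}$ under all-or-nothing reneging, and to $\rho^{d-1}/(d-1)!$ under independent reneging.
\end{proof}

\begin{remark}
Some restriction on batches is needed for any upper bound. Let class $v$ arrive in batches of size $b$ at rate $\rho$, with $\alpha_v=1$. Then $\P(N_v\ge1)$ equals $1-\exp(-\rho\sum_{j\le b}1/j)$ under independent reneging, and still equals $\rho/(1+\rho)$ under all-or-nothing reneging. The argument above gives an unbounded ratio already for $d=2$.
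\end{remark}

\section{Coupling a queue with a slot}\label{sec:coupling}

A \emph{slot} admits an arriving item if it is vacant, and holds that item until it reneges. Under every reneging law, its occupancy is a two-state chain that switches on at rate $\mu_v$ and off at rate $\alpha_v$. We shall couple such a chain with $N_v$ so that it is on with probability at least $1/\kappa$, conditionally on \emph{each} positive value of $N_v$.

In this section there is one class, time is scaled so that $\alpha=1$, and $0<\rho\le4$. The chain $N$ moves up by one at rate $\rho$, and moves from $n$ to $m<n$ at some rate $q(n,m)$, where
\begin{equation}\label{eq:mean}
\sum_{m<n}(n-m)\,q(n,m)=n .
\end{equation}
Its stationary law is $(p_n)$. Put $\tau=1-(1+\rho)\ee^{-\rho}\in(0,1)$, and note that
\begin{equation}\label{eq:c}
\frac{\rho}{\rho+\tau}=\frac{\rho}{(1+\rho)(1-\ee^{-\rho})}\ge\frac1\kappa .
\end{equation}

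\subsection{A cut inequality}

\begin{lemma}\label{lem:cut}
For a finite set $U\subset\{1,2,\dots\}$, write $q(n,U^c)=\sum_{m<n,\,m\notin U}q(n,m)$. Then
\[
\sum_{n\in U}p_n\bigl(1-q(n,U^c)\bigr)^+\le\tau\,p\bigl(U\cup(U-1)\bigr).
\]
\end{lemma}

\begin{proof}
The numbers $I_k=\int_0^1s^k\ee^{-\rho s}\dd s$ decrease in $k$, and $\rho I_k=kI_{k-1}-\ee^{-\rho}$ for $k\ge1$. Put $g(0)=0$ and, for $k\ge1$,
\[
g(k)=(1+\rho)\sum_{j<k}I_j-1,\qquad A_k=\rho(1+\rho)I_k-g(k).
\]
Then $g(1)=\tau/\rho>0$, so $g$ increases and $A_k$ decreases. Direct computation gives
\[
A_1=\tau,\qquad A_2=\rho^{-2}\bigl[1-(1+\rho)(1+\rho^2)\ee^{-\rho}\bigr].
\]
The function $(\ee^\rho-1-\rho-\rho^2/2)/\rho^3$ increases and is below $1$ at $\rho=4$. Hence $\ee^\rho\le1+\rho+\rho^2+\rho^3$, and $A_k\le0$ for all $k\ge2$.

Assume $U\neq\emptyset$. Let $a=\min U$, $Q_n=\sum_{m<a}q(n,m)$ for $n\ge a$, and $h(n)=g((n-a+1)^+)$. Let $\mathcal L$ be the generator of $N$. We have $\mathcal Lh(n)=0$ for $n<a-1$, and $\mathcal Lh(a-1)=\tau$.

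For $n\ge a$, put $k=n-a+1$ and $Q=\min(Q_n,1)$. A jump below $a$ lowers $h$ by $g(k)$. By \eqref{eq:mean}, the other downward jumps satisfy
\[
\sum_{a\le m<n}(n-m)\,q(n,m)\ge n(1-Q)\ge k(1-Q),
\]
and each unit of such a jump lowers $h$ by at least $(1+\rho)I_{k-1}$. Therefore
\[
\mathcal Lh(n)\le QA_k+(1-Q)(1+\rho)(\rho I_k-kI_{k-1})=QA_k-(1-Q)(1-\tau).
\]
Equation \eqref{eq:mean} also gives $Q_a\ge1$. Thus $\mathcal Lh(a)\le\tau$, and $\mathcal Lh(n)\le-(1-\tau)(1-Q_n)^+$ for $n>a$.

Since $h$ is Lipschitz and $p$ has finite mean, \eqref{eq:mean} justifies the identity $\sum_np_n\mathcal Lh(n)=0$. With $D=\sum_{n\in U}p_n(1-Q_n)^+$, it yields $(1-\tau)D\le\tau(p_{a-1}+p_a)$. As $D\le p(U\setminus\{a\})$, we obtain
\[
D\le\tau(p_{a-1}+p_a+D)\le\tau\bigl(p_{a-1}+p(U)\bigr).
\]
The claim follows because $q(n,U^c)\ge Q_n$.
\end{proof}

\subsection{The coupling}

\begin{lemma}\label{lem:coupling}
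From the stationary process $N$ and independent randomness, one can construct non-anticipatively a jointly stationary process $X(t)\in\{0,1\}$ such that:
\begin{itemize}
\item[(i)] given the whole past, $X$ switches on at rate $\rho$ and off at rate $1$;
\item[(ii)] $\P(X(0)=1\mid N(0)=n)\ge1/\kappa$ for every $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
We first find numbers $\omega_j\in[0,1]$ with $\omega_0=1$, and probability vectors $(\theta(n,m))_{0\le m\le n}$ with $\theta(n,m)\le q(n,m)$ for $m<n$, such that
\begin{equation}\label{eq:flow}
\sum_{n\ge m}p_n\theta(n,m)\le\tau\bigl(\omega_{m-1}p_{m-1}+(1-\omega_m)p_m\bigr)\qquad(m\ge1).
\end{equation}
Fix $J$. Consider a network with nodes $a_1,\dots,a_J$, $b_0,\dots,b_J$, $c_0,\dots,c_J$ and the following arcs:
\begin{itemize}
\item from the source to $a_n$, of capacity $p_n$;
\item from $a_n$ to $b_m$, of capacity $p_nq(n,m)$ if $m<n$ and $\infty$ if $m=n$;
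\item from $b_0$ to the sink, and from $b_m$ to $c_{m-1}$ and $c_m$ for $m\ge1$, all of capacity $\infty$;
\item from $c_j$ to the sink, of capacity $\tau p_j$.
\end{itemize}
In a cut of finite capacity, let $U$ index the nodes $b_m$ on the source side. Then $0\notin U$, and the capacity is at least
\[
\tau\,p\bigl(U\cup(U-1)\bigr)+\sum_{1\le n\le J,\ n\notin U}p_n+\sum_{n\in U}p_n\min\bigl(1,q(n,U^c)\bigr).
\]
By Lemma \ref{lem:cut}, this is at least $\sum_{n=1}^Jp_n$. By the max-flow min-cut theorem, some flow saturates all arcs from the source. For $n,j\ge1$, let $p_n\theta(n,m)$ be its value on $a_nb_m$, and $\tau p_j\omega_j$ its value on $b_{j+1}c_j$. This gives \eqref{eq:flow} with the sum cut at $J$. A diagonal subsequence as $J\to\infty$ and Fatou's lemma give \eqref{eq:flow} itself.

We now emit signals. While $N=n$, an arrival is an \emph{on}-signal with probability $\omega_n$, and further on-signals occur at rate $\rho(1-\omega_n)$. A jump to $m<n$ is an \emph{off}-signal with probability $\theta(n,m)/q(n,m)$, and further off-signals occur at rate $\theta(n,n)$. The two kinds of signal have total rates $\rho$ and $1$ in every state. Let $X=1$ when the latest signal was an on-signal. This gives (i).

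Let $f_1(m)$ and $f_0(m)$ be the stationary rates of on- and off-signals that leave $N$ in state $m$. Inequality \eqref{eq:flow} says that $f_0(m)\le(\tau/\rho)f_1(m)$ for $m\ge1$. Let $T(m,n)$ be the expected time spent in $n$ before the first signal, starting from $m$. Decomposing at the latest signal gives
\[
\P(N(0)=n,\ X(0)=i)=\sum_mf_i(m)\,T(m,n).
\]
Since $\omega_0=1$, we have $T(0,n)=0$ for $n\ge1$. The probability in (ii) is therefore at least $\rho/(\rho+\tau)$, and \eqref{eq:c} applies.
\end{proof}

\section{Transferring policies between reneging laws}\label{sec:transfer}

In this section, $R$ and $R'$ are class-wise laws with the same rates, and each $e^r$ is a set of at most $d$ classes. Fix $x\in K_L(R)$. We construct a schedule under $R'$ with rates at least $x/(256d^2\kappa^d)$. For any family $(\nu_e)$ indexed by hyperedges, we write $\nu_v=\sum_{e:\,v\in e^r}\nu_e$.

\subsection{Forgetting the history}

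Run $N$ in stationarity on the whole time axis under $R$. In each period of length $L$, apply the schedule defining $x$ to the items arriving in that period. Let $L\nu_e(n)$ be the expected number of type-$e$ matchings per period made while $N=n$. Then $\sum_n\nu_e(n)=x_e$, and $\nu_e(n)=0$ unless $n\ge e^r$.

We replace the matchings by \emph{proposals}. While $N=n$, type-$e$ proposals occur at rate $\nu_e(n)/(2p(n))$, so their stationary rate is $x_e/2$. Each proposal picks a uniform alive item from every class of $e^r$. An item may be picked repeatedly, but the next lemma shows that many repetitions are rare. Its proof is the argument behind Khas'minskii's lemma; see \cite{FP}.

\begin{lemma}\label{lem:tail}
If $n_v\ge1$, then given $N(0)=n$, a uniform alive class-$v$ item has been picked at least $k$ times with probability at most $2^{-k}$.
\end{lemma}

\begin{proof}
Put $\hat p(n)=n_vp(n)$. Starting from $n$, let $\Gamma(n,n')$ be the expected time that $N$ spends in $n'$ before a given class-$v$ item reneges. By exchangeability, it does not matter which item is given.

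Under the repeated schedule, the Markov property and periodicity give
\[
L\,(\nu_v\Gamma)(n')=\int_0^L\E\bigl[\#\{\text{alive matched class-$v$ items at }t\};\,N(t)=n'\bigr]\dd t .
\]
At most $n'_v$ items are counted, so $\nu_v\Gamma\le\hat p$.

For the proposals, let $J_i$ be the number of times item $i$ has been picked before time $0$. Put
\[
W_k(n)=\E\Bigl[\sum_i\binom{J_i}{k};\,N(0)=n\Bigr],
\]
where the sum is over alive class-$v$ items. In state $n$, each of these is picked at rate $\nu_v(n)/(2\hat p(n))$. Since $\binom J{k+1}=\sum_{j<J}\binom jk$, we have
\[
W_0=\hat p,\qquad W_{k+1}=\Bigl(W_k\,\frac{\nu_v}{2\hat p}\Bigr)\Gamma .
\]
By induction, $W_k\le2^{-k}\hat p$. Finally, $\binom Jk\ge1$ when $J\ge k$.
\end{proof}

\subsection{Passing to slots}

Call a reneging class \emph{light} if $\rho_v<4$, and \emph{heavy} otherwise. Let $d_e$ be the number of light classes in $e$. Apply Lemma \ref{lem:coupling} independently to each light class, in its own time unit. The resulting vector $X$ consists of independent two-state chains, with stationary law $\pi=\bigotimes_v\mathrm{Bernoulli}(\pi_v)$.

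For a vector $y$ indexed by the light classes, let $y_{-v}$ omit the coordinate $v$; if $v$ is heavy, $y_{-v}=y$. Let $\pi_{-v}$ be the corresponding marginal of $\pi$. Define
\[
H_v(y',y)=\int_0^\infty\ee^{-\alpha_vt}\,\P\bigl(X_{-v}(t)=y_{-v}\mid X_{-v}(0)=y'_{-v}\bigr)\dd t .
\]
Neither $\pi$ nor $H_v$ depends on $R$, except through its rates.

\begin{lemma}\label{lem:table}
There are non-negative functions $\chi_e$, vanishing unless $y_u=1$ for all light $u\in e^r$, such that for all $e$, $v$ and $y$,
\[
\sum_{y'}\chi_e(y')\ge\tfrac14\kappa^{-d_e}x_e,\qquad(\chi_vH_v)(y)\le2d\,\rho_v\,\pi_{-v}(y_{-v}).
\]
\end{lemma}

\begin{proof}
\emph{Keep} a type-$e$ proposal if $X_u=1$ for all light $u\in e^r$, and each of its items has been picked fewer than $2d$ times before. Let $\chi_e(y)$ be the stationary rate of kept type-$e$ proposals made while $X=y$.

The intensity of proposals depends only on the current value of $N$. By Lemma \ref{lem:coupling}(ii) and independence between classes, proposals satisfying the first condition have rate at least $\kappa^{-d_e}x_e/2$. By Lemma \ref{lem:tail}, those violating the second have rate at most $d\,4^{-d}x_e/2$. This is at most $\kappa^{-d}x_e/4$, because $\kappa<4/3$. The first inequality follows.

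Given the past at the time of a proposal, its class-$v$ item survives a further time $t$ with probability $\ee^{-\alpha_vt}$. Meanwhile $X_{-v}$ evolves independently of that item, with its own transition rates, by Lemma \ref{lem:coupling}(i). Hence $(\chi_vH_v)(y)$ is the expectation, on the event $X_{-v}(0)=y_{-v}$, of the number of past kept proposals whose class-$v$ item is alive at time $0$. That number is at most $2dN_v(0)$, and $N_v(0)$ is independent of $X_{-v}(0)$.
\end{proof}

\subsection{The schedule and the main result}

The last step scales down the proposals and discards conflicts, as in contention resolution \cite{CVZ}.

\begin{lemma}\label{lem:transfer}
$K(R)\subset256\,d^2\kappa^d\,K(R')$.
\end{lemma}

\begin{proof}
We now work under $R'$. Give each light class one slot. Give each heavy class $\ell_v=\lfloor\rho_v/4\rfloor$ slots, so that $4\le\rho_v/\ell_v<8$. An arriving item chooses a uniform slot of its class. If that slot is vacant, the item occupies it for as long as it is alive, even after being matched. Otherwise the item is never used.

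The occupancy $Y$ of the light slots has the same law as the process $X$. A slot of a heavy class is occupied with stationary probability at least $4/5>1/\kappa$. Slots of different classes are independent.

Put $\delta=1/(32d^2)$. While $Y=y$, issue type-$e$ \emph{requests} at rate $\delta\chi_e(y)/\pi(y)$. A request chooses a uniform slot in each class of $e^r$. It is \emph{granted}, and the occupants are matched, if all these slots are occupied and none has received an earlier request during the stay of its current occupant. No item is matched twice. The states of the slots form a finite Markov chain with one recurrent class, so long-run rates may be computed in stationarity.

Consider a type-$e$ request at time $0$, with $Y(0)=y$. Its light slots are occupied. Its heavy slots are all occupied with probability at least $\kappa^{-(d-d_e)}$, independently of $Y$ and of the earlier requests. Condition on this event.

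For a light class $v\in e^r$, the expected number of earlier requests during the stay of the current occupant is
\[
\frac{\delta\,(\chi_vH_v)(y)}{\pi(y)}\le\frac{2d\delta\rho_v}{\pi_v}=2d\delta(1+\rho_v)\le10d\delta ,
\]
by Lemma \ref{lem:table}. For a heavy class $v\in e^r$, the chosen slot has been occupied throughout $[-t,0]$ with conditional probability $\ee^{-\alpha_vt}$. The corresponding expectation is therefore
\[
\frac{\delta\,(\chi_vH_v)(y)}{\ell_v\,\pi(y)}\le\frac{2d\delta\rho_v}{\ell_v}\le16d\delta .
\]
So the request is refused with conditional probability at most $16d^2\delta=1/2$. Type-$e$ matchings thus occur at rate at least
\[
\delta\cdot\tfrac14\kappa^{-d_e}x_e\cdot\kappa^{-(d-d_e)}\cdot\tfrac12=\frac{x_e}{256\,d^2\kappa^d}.
\]
Since $L$ and $x\in K_L(R)$ were arbitrary, taking closures completes the proof.
\end{proof}

Lemmas \ref{lem:region}, \ref{lem:lower} and \ref{lem:transfer} together give the main result.

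\begin{theorem}\label{thm:main}
For every $d\ge1$,
\[
\kappa^{d-1}\le\sigma_d\le256\,d^2\kappa^d .
\]
In particular, for class-wise laws and reneging weights in $\{0,1\}$, the sensitivity of the stability region has exponential growth rate $\lim_d\sigma_d^{1/d}=\kappa$.
\end{theorem}

\begin{remark}
The schedule of Lemma \ref{lem:transfer} does not use $R'$, so one schedule serves all class-wise laws with the given rates. Its guarantee holds for every hyperedge separately. The same factor therefore bounds the change in the optimal long-run reward of schedules, for any non-negative rewards on hyperedges.
\end{remark}

\section{Integer weights and common shocks}\label{sec:general}

We now allow all reneging laws and all non-negative integer weights. Put $\gamma_v=\mu_v+\alpha_v$ and, for $s\in\N^{V^r}$,
\[
\psi(s)=\prod_v\frac{\pi_v^{s_v}}{s_v!},\qquad\gamma(s)=\sum_vs_v\gamma_v,\qquad
F(s)=\gamma(s)\psi(s)=\sum_{v:\,s_v>0}\mu_v\psi(s-1_v).
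\]
Consider the set
\[
\mathcal P=\Bigl\{x\in\R_{\ge0}^E:\ \sum_{e:\,e^r\ge s}x_e\le F(s)\ \text{ for all }s\text{ with }1\le|s|\le d\Bigr\}.
\]
Apart from the unconstrained coordinates with $e^r=0$, it is a polytope. It depends only on $G$ and on the arrival and reneging rates.

\begin{lemma}\label{lem:outer}
For every law $R$ and reneging rank at most $d$, we have $K(R)\subset2^{d-1}(d-1)!\,\mathcal P$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi} and \eqref{eq:moments}, $B(t)\le\sum_{v:\,t_v>0}\rho_vB(t-1_v)$. Hence $B(t)\le|t|!\prod_v\rho_v^{t_v}/t_v!$. Let $t'$ be the restriction of $t$ to the classes with $\rho_v<1$. Since $|t'|!\prod_{v:\,\rho_v\ge1}t_v!\le|t|!$ and $\min(1,\rho_v)\le2\pi_v$,
\[
\P(N\ge t)\le B(t')\le|t|!\prod_v\frac{\min(1,\rho_v)^{t_v}}{t_v!}\le2^{|t|}\,|t|!\,\psi(t).
\]
In each matching with $e^r\ge s$, choose a set of items with composition $s$ and charge the one that arrived last. No item is charged twice, and a charged class-$v$ item found at least $s-1_v$ alive items on arrival. The alive items of an initially empty system are dominated by the stationary ones. Therefore
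\[
\sum_{e:\,e^r\ge s}x_e\le\sum_{v:\,s_v>0}\mu_v\,\P(N\ge s-1_v)\le2^{d-1}(d-1)!\,F(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inner}
For every law $R$ and reneging rank at most $d$, we have $\mathcal P\subset2d\cdot11^d\,K(R)$.
\end{lemma}

\begin{proof}
Call a class-$v$ item \emph{young} for a time $1/\gamma_v$ after its arrival, whether or not it is alive. A \emph{candidate} is a set of items that are all young at some common time. It is \emph{completed} at its last arrival. The numbers of young items are independent Poisson variables with means $\pi_v$, so candidates of composition $s$ are completed at rate $F(s)$.

Let $x\in\mathcal P$ and $\delta=1/(2d\,4^d)$. For each hyperedge $e$ and each candidate $A$ of composition $e^r$, select the pair $(e,A)$ independently with probability $\delta x_e/F(e^r)$. When $A$ is completed, \emph{attempt} this matching unless $A$ shares an item with another selected pair completed by then.

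Condition on a selected pair $(e,A)$. By the Mecke formula, the other arrivals are still Poisson. Fix a non-empty $A_0\subset A$ with composition $s$. Its items are simultaneously young during an interval $J$ of length at most $d/\gamma(s)$. A set of composition $t$ that extends $A_0$ to a candidate is either young at the start of $J$ or completed within $J$. The expected number of such sets outside $A$ is therefore at most
\[
\psi(t)\Bigl(1+\frac{d\,\gamma(t)}{\gamma(s)}\Bigr)\le d\,\psi(t)\,\frac{\gamma(s+t)}{\gamma(s)}\le d\,2^d\,\frac{F(s+t)}{F(s)}\qquad(|s+t|\le d),
\]
where we used $\psi(s)\psi(t)\le2^d\psi(s+t)$. So the expected number of other selected pairs that meet $A$ exactly in $A_0$ is at most
\[
\frac{\delta d\,2^d}{F(s)}\sum_{f\in E:\,f^r\ge s}x_f\le\delta d\,2^d .
\]
Summing over $A_0$ shows that the matching is attempted with probability at least $1/2$.

Attempts use disjoint items and are independent of reneging. By the upper bound in \eqref{eq:phi}, all items of an attempt are alive with probability at least $\exp(-\sum_{v\in V^r}e_v\alpha_v/\gamma_v)\ge\ee^{-d}$. Type-$e$ matchings thus succeed at rate at least $\delta\,\ee^{-d}x_e/2$. This proves $\mathcal P\subset4d(4\ee)^dK(R)$.

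To recover the stated constant, we count subsets more carefully. The ratio $\psi(s)\psi(t)/\psi(s+t)=\prod_v\binom{s_v+t_v}{s_v}$ is at most $\binom d{|s|}\le2^{d-1}$. The argument therefore remains valid with $\delta=1/(d\,4^d)$, which gives $\mathcal P\subset2d(4\ee)^dK(R)$. Finally, $4\ee<11$.
\end{proof}

Combining these two lemmas with Lemmas \ref{lem:region} and \ref{lem:lower} gives the following.

\begin{theorem}\label{thm:general}
Let $G$ have non-negative integer weights and reneging rank at most $d$, and let $S_0$ be the interior of $G^n\mathcal P$. For every reneging law $R$ with the given rates,
\[
\frac1{2d\cdot11^d}\,S_0\subset S(R)\subset2^{d-1}(d-1)!\,S_0 .
\]
Moreover, $(d-1)!\le\sigma_d^*\le22^d\,d!$. The last two bounds remain true if only one of the two restrictions defining $\sigma_d$ is removed.
\end{theorem}

\section{Conclusion}

With single Poisson arrivals and non-negative integer weights, the reneging rates determine the stability region up to a factor that depends only on the reneging rank $d$. Exact knowledge requires much more, since the $Y$-topology already distinguishes any two laws for a class. For class-wise laws and reneging weights in $\{0,1\}$, the factor is $\kappa^{d+O(\log d)}$. Larger weights or common shocks each raise it to $d^{\,d+o(d)}$.

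We have not determined $\sigma_d$ exactly, and our constants are poor for small $d$. In particular, we do not know whether $\sigma_d=\kappa^{d-1}$. For $d=2$, this would mean that in the setting of Theorem \ref{thm:main}, reducing the load by $23\%$ protects against every class-wise law.

\end{document}
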